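# A Short Proof of the Dimension and Facet Results for the Single-Row, Single-Voxel Treatment Planning Polytope without Motion Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main polyhedral result of Akartunalı, Mak-Hau and Tran: the dimension formula and two families of non-trivial facets for their radiotherapy model with one collimator row and one voxel. We keep their assumptions, including that each control point can deliver the minimum dose alone. As in their proof, the motion limits between consecutive control points are not imposed. Three things are shown: i. After a change of coordinates, the result follows from one formula, and it needs two control points instead of four. ii. The same method settles their trivial facets, two of which need an extra condition. iii. The result can fail when motion limits are imposed.

*Key words:* Integer programming; Polyhedral combinatorics; Facets; Radiotherapy treatment planning.

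## 1. Introduction

In volumetric-modulated arc therapy (VMAT), a radiation source visits a sequence of *control points* around the patient. At each of them, the leaves of a multi-leaf collimator form an *aperture*, which exposes some cells of the beam (*bixels*) and blocks the others. A planner chooses the apertures and the beam intensities, called *fluence weights*, so that each volume element (*voxel*) receives a dose within prescribed bounds. The machine may also restrict how far the leaves travel and how much the weight changes between control points. We call these two restrictions *motion limits*.

### 1.1 Earlier work

Akartunalı, Mak-Hau and Tran [1] formulated this problem as a mixed-integer program. Their main theoretical result concerns the convex hull $P_{1\times n\times|K|\times1}$ for one row and one voxel. Proposition 3.1 of [1] gives its dimension, and Proposition 3.3 shows that two strengthened constraints define facets. The proof lists a maximum set of affinely independent points in six families and then edits the list for each facet. Later exact methods for VMAT include Benders decomposition [3] and branch-and-price [4]. We know of no other proof of the polyhedral results.

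We take two ideas from [1]: a fully open control point can supply missing dose, and a facet can be obtained by dropping one point from a spanning set. Proving facets by finding the equations satisfied by a face is the standard indirect method [6, Chapter I.4]. Our change of coordinates is a complementation of the kind known as switching for Boolean quadric polytopes [7]; see [2] for a version with multiple-choice constraints.

### 1.2 Contributions

1. We prove Propositions 3.1 and 3.3 of [1] by recording the fluence that is *blocked* instead of the fluence that is transmitted. A fully open control point blocks nothing, so it can restore the dose without entering the calculation. Each control point is then treated alone, and no independence check is needed.

2. The proof needs only two control points, each able to deliver the minimum dose. It also closes a gap: under the stated hypotheses, some weights in the original list (Cases 1b and 3) can exceed the maximum weight.

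3. The same method proves the secondary results, Propositions 3.2, 3.4 and 3.5 of [1], with the corrections stated in Section 3.

### 1.3 Organization

Section 2 gives the model. Section 3.1 contains the whole proof of the main result. Section 3.2 treats a single control point, and Section 3.3 explains why motion limits must be left out. Section 4 concludes, and the secondary results are proved in the appendix.

## 2. The Mixed-Integer Model

### 2.1 Notation

Let:

- $K$ be the set of control points and $\{1,\dots,n\}$ the set of bixels;
- $\mathcal L=\{(\ell,r):0\le \ell<r\le n+1\}$ be the set of apertures, where we write $j\in a$ if $a=(\ell,r)$ and $\ell<j<r$;
- $o=(0,n+1)$ be the *open* aperture, while the apertures $(\ell,\ell+1)$ are *closed*;
- $D^k_j$ be the dose per unit weight from bixel $j$ at control point $k$, and $D^k_a=\sum_{j\in a}D^k_j$;
- $L$, $\bar d$ and $U$ be the minimum, desired and maximum doses, and $\bar M$ the maximum weight;
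- $u^k_a=\min\{\bar M,U/D^k_a\}$, which is read as $\bar M$ when $a$ is closed.

### 2.2 Formulation

A *plan* is a vector $(x,y,z,\bar z)$ such that, for all $k$, $j$ and $a$,

$$\sum_{a\in\mathcal L}y^k_a=1, \tag{1}$$

$$\bar z^k_j=z^k\sum_{a\ni j}y^k_a, \tag{2}$$

$$L\le d\le U,\qquad d\ge \bar d x,\qquad\text{where } d=\sum_{k,j}D^k_j\bar z^k_j, \tag{3}$$

$$x,\,y^k_a\in\{0,1\},\qquad 0\le z^k\le\bar M. \tag{4}$$

In [1], equation (2) is written as four McCormick inequalities [5], which are equivalent to it given (1) and (4). A plan is thus determined by $x$ and by one aperture and one weight for each control point. The convex hull of all plans is $P=P_{1\times n\times|K|\times1}$.

### 2.3 Valid Inequalities

Define the *blocked fluence* $w^k_j=z^k-\bar z^k_j$. Inequalities (19) and (20) of [1] then read

$$d-L\ \ge\ (\bar d-L)\,x, \tag{5}$$

$$w^k_j\ \le\ \sum_{a\not\ni j}u^k_a\,y^k_a. \tag{6}$$

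Inequality (5) follows from (3) for both values of $x$. For (6), let $a$ be the aperture at $k$. If $j\in a$, both sides are zero. Otherwise (6) says $z^k\le u^k_a$, which holds because $z^k\le\bar M$ and $z^kD^k_a\le d\le U$.

## 3. Assumptions and Polyhedral Results

Throughout, we make the standing assumptions of [1]:

- **(A1)** All $D^k_j>0$, and $0<L<\bar d<U\le\bar M\sum_kD^k_o$.

Let $A$ be the affine space defined by (1). All affine functions below are functions on $A$. We use the usual facet criterion. Suppose a valid inequality is strict at some plan, and every affine function vanishing at all its tight plans is a multiple of its slack. Then the tight plans span a hyperplane of $A$, so the inequality defines a facet.

### 3.1 The Polytope $P_{1\times n\times|K|\times1}$

In this subsection we also assume:

- **(A2)** $|K|\ge2$, and $\bar MD^k_o\ge L$ for every $k\in K$.

With $|K|\ge4$, this is the hypothesis of Proposition 3.1 of [1], on which the facet proofs there are built.

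As coordinates on $A$ we take $x$, the $z^k$, the $y^k_a$ with $a\ne o$, and the $w^k_j$. Hence $\dim A=|K||\mathcal L|+n|K|+1$, and every affine function has the form

$$f=c+\gamma x+\sum_k\lambda^kz^k+\sum_k\Big(\sum_{a}\alpha^k_ay^k_a+\sum_i\beta^k_iw^k_i\Big),\qquad \alpha^k_o=0. \tag{7}$$

The $k$th bracket vanishes whenever control point $k$ is open.

**Definition 3.1** We use the following plans.

- For $0\le t\le u^k_a$, the plan $p(k,a,t)$ has $x=0$, and aperture $a$ and weight $t$ at $k$. All other control points are open. One of them delivers the shortfall $\max\{0,L-tD^k_a\}$, as (A2) allows, and the rest have weight zero. The dose is $\max\{L,tD^k_a\}\le U$.
- The plans $q_0$ and $q_1$ have $x=0$ and $x=1$, respectively. Every control point is open with weight $\bar d/\sum_kD^k_o$, as (A1) allows. The dose is $\bar d$.

Put $t_k=L/D^k_o$, so that $0<t_k\le u^k_a$ for all $a$. We call $p(k,a,0)$ and $p(k,a,t_k)$ the *basic plans* of $(k,a)$. Both have dose exactly $L$. Given $f$, an aperture $a$ is *null at $k$* if $f$ vanishes at these two plans.

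**Lemma 3.1** *Let $f$ vanish at $q_0$, at $q_1$, and at $p(k,o,t_k)$ for every $k$. Then $c$, $\gamma$ and all $\lambda^k$ are zero, and*

$$f\big(p(k,a,t)\big)=\alpha^k_a+t\sum_{i\notin a}\beta^k_i. \tag{8}$$

*In particular, $\alpha^k_a=0$ if $a$ is null at $k$, and $\beta^k_i=0$ if two apertures that are null at $k$ differ exactly in bixel $i$.*

**Proof.** In $p(k,o,t_k)$ every control point is open and only $k$ has nonzero weight, so $\lambda^k=-cD^k_o/L$. Hence $f=c(1-d/L)+\gamma x$ on plans with all control points open. Now $q_0$ gives $c=0$, so all $\lambda^k=0$, and $q_1$ gives $\gamma=0$.

At $p(k,a,t)$ only the $k$th bracket of (7) remains, which gives (8). If $a$ is null at $k$, then (8) vanishes for two values of $t$, so $\alpha^k_a=0$ and $\sum_{i\notin a}\beta^k_i=0$. Subtracting two such sums gives the last claim. □

**Proposition 3.1** *Under (A1) and (A2), the set $T$ consisting of $q_0$, $q_1$ and all basic plans affinely spans $A$. Hence*
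$$\dim P=|K||\mathcal L|+n|K|+1.$$

**Proof.** If $f$ vanishes on $T$, every aperture is null at every control point. The apertures $(0,i)$ and $(0,i+1)$ differ exactly in bixel $i$, so Lemma 3.1 gives $f=0$. □

**Proposition 3.2** *Under (A1) and (A2), the following define facets of $P$:*

*(a) $x\ge0$;*

*(b) $x\le1$, provided $\bar MD^k_o\ge\bar d$ for all $k$;*

*(c) $y^k_a\ge0$, for all $k$ and all $a\neq o$;*

*(d) $\bar z^k_j\le z^k$, for all $k$ and $j$.*

*If moreover $|K|\ge3$, then:*

*(e) $\bar z^k_j\ge0$ defines a facet if and only if it is tight at some plan with $x=1$. The same is true of $y^k_o\ge0$ when $n\ge2$. When $n=1$, the inequality $y^k_o\ge0$ does not define a facet.*

The proof is in the appendix, and the main result does not use it. The conditions in (e) are missing from [1]. A tight plan with $x=1$ exists whenever the control points other than $k$ can together deliver $\bar d$, but it need not exist in general. For example, let $n=2$, $|K|=4$, $D^k_j=\bar M=L=1$, $\bar d=7.5$ and $U=8$. Then $\bar z^k_j=0$ or $y^k_o=0$ forces $d\le7$, and so $x=0$.

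We now turn to the non-trivial facets.

**Proposition 3.3** *Under (A1) and (A2):*

*(a) inequality (5) defines a facet of $P$;*

*(b) inequality (6) defines a facet of $P$, for every $k$ and $j$.*

**Proof.** (a) Inequality (5) is strict at $q_0$ and tight at every other point of $T$. Since $T$ spans $A$, its face has codimension one.

(b) Inequality (6) is strict at $p(k,a,0)$ for closed $a$. Let $f$ vanish at all tight plans. These include every plan whose aperture at $k$ contains $j$. So Lemma 3.1 applies, and every aperture is null at every $h\ne k$. As in Proposition 3.1, all coefficients with superscript $h\neq k$ vanish.

At $k$, every aperture containing $j$ is null. For $i\ne j$, the smallest aperture containing $i$ and $j$ still contains $j$ after its end bixel $i$ is removed, so $\beta^k_i=0$. Therefore

$$f=\beta^k_jw^k_j+\sum_{a\not\ni j}\alpha^k_ay^k_a. \tag{9}$$

For $a\not\ni j$, the plan $p(k,a,u^k_a)$ is tight and gives $\alpha^k_a=-u^k_a\beta^k_j$. Thus $f$ is a multiple of the slack of (6). □

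This completes the proof of the main result.

### 3.2 The Case of One Control Point

Let $|K|=1$ and drop the index $k$. As in [1], delete the closed apertures, which are now infeasible. Put $l_a=L/D_a$. For a set $S$ of one or two bixels, consider

$$\sum_{i\in S}\bar z_i-z\ \le\sum_{|a\cap S|=2}u_ay_a-\sum_{|a\cap S|=0}l_ay_a, \tag{10}$$

$$\sum_{i\in S}\bar z_i-z\ \ge\sum_{|a\cap S|=2}l_ay_a-\sum_{|a\cap S|=0}u_ay_a. \tag{11}$$

**Proposition 3.4** *Assume (A1), $n\ge2$, and $\bar MD_i>L$ for all $i$. Both inequalities are valid for $P_{1\times n\times1\times1}$, and (10) defines a facet. So does (11), provided some aperture $a$ has $|a\cap S|\le1$ and $\bar MD_a\ge\bar d$.*

The proof is in the appendix. For $|S|=1$, inequality (10) is that of Proposition 3.4 of [1]. It becomes an identity when $n=1$, so that case has to be excluded. For $|S|=2$ we obtain both parts of Proposition 3.5 of [1].

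### 3.3 The Role of the Motion Limits

For VMAT, the full model of [1] lets each leaf move at most $\delta$ columns between consecutive control points and requires $|z^k-z^{k+1}|\le\Delta$. The polyhedral proofs there do not take these constraints into account, and the main result is false in general if they are added.

*Leaf travel.* Let $\delta=1$, $|K|=4$, $n=13$, $D^k_j=\bar M=1$ and $(L,\bar d,U)=(13,14,15)$. Both (A1) and (A2) hold. A closed first aperture permits a dose of at most $0+2+4+6<L$. So $y^1_a=0$ for every closed $a$, and the dimension formula fails. The points listed in [1] place $(n,n+1)$ next to $o$. They therefore require $\delta\ge n$, in which case the travel limit is vacuous.

*Weight change.* The dimension formula and Proposition 3.3(a) remain true if this limit alone is added, for any $\Delta>0$. Given a plan $p$ with apertures $a_k$, let $\bar p$ be the plan obtained by replacing every weight by the weighted mean $d/\sum_kD^k_{a_k}$. The segment from $\bar p$ to $p$ consists of plans with the same $x$ and $d$, and those near $\bar p$ obey the limit. Since $p$ lies in their affine hull, the limit changes neither the affine hull of $P$ nor that of the face of (5).

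Proposition 3.3(b), however, can fail. Let $n=1$, $|K|=4$, $D^k_1=1$, $\bar M=100$, $(L,\bar d,U)=(1,2,3)$ and $\Delta=3$. A plan that is tight for (6) and closed at $k$ would have $z^k=100$. All its weights would be at least $91$, so its dose would be $0$ or at least $91$. Hence $y^k_{(0,1)}=y^k_{(1,2)}=0$ on the face, which has codimension at least two.

## 4. Conclusions

In terms of blocked fluence, the single-row, single-voxel model without motion limits can be analyzed one control point at a time. Under (A1) and (A2), formula (8) yields its dimension and both non-trivial facet families of [1]. The argument relies on one open control point being able to repair the dose. With several voxels such a repair may violate another voxel's upper bound, and we make no claim about that case.

## Appendix: Proofs of the Secondary Results

**Proof of Proposition 3.2.**

(a) The inequality is strict at $q_1$ and tight at every other point of $T$.

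(b) Replace $(L,\bar d)$ by $(\bar d,(\bar d+U)/2)$. The new instance satisfies (A1) and (A2), and its face $x=0$ is a translate of the face $x=1$ of $P$. Apply (a).

(c) The inequality is strict at the basic plans of $(k,a)$ and tight on the rest of $T$. Consider the chains
$$(0,1),(0,2),\dots,(0,n+1)\qquad\text{and}\qquad(n,n+1),(n-1,n+1),\dots,(0,n+1).$$
Each adds the $n$ bixels one at a time. They share only $o$, so one of them avoids $a$. By Lemma 3.1, a function vanishing on the face has no nonzero coefficient except possibly $\alpha^k_a$.

(d) The inequality is $w^k_j\ge0$, and it is strict at $p(k,a,t_k)$ for closed $a$. It is tight whenever the aperture at $k$ contains $j$, which is all that was used to derive (9). The tight plans $p(k,a,0)$ then give $\alpha^k_a=0$.

(e) Both inequalities are strict at $q_0$. If no tight plan has $x=1$, the face lies in the facet $x=0$ and misses $q_0$, so it is not a facet. If $n=1$, the face $y^k_o=0$ also satisfies the independent equation $\bar z^k_1=0$, so it is not a facet.

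Conversely, suppose that a tight plan with $x=1$ exists, and let $f$ vanish on the face. Choose $L<\bar d'<U'\le\min\{U,2L\}$. With the doses $L,\bar d',U'$, the control points other than $k$ form an instance satisfying (A1) and (A2). By (a), its plans with $x=0$ span its hyperplane $x=0$. Each extends to a tight plan when $k$ is given aperture $(0,1)$ and weight zero. So $f$ does not depend on the other control points. Absorbing the constant by (1), we may write

$$f=\gamma x+\sum_{a\in\mathcal L}\mu_ay^k_a+\nu_0z^k+\sum_i\nu_i\bar z^k_i. \tag{12}$$

Its value at $p(k,a,t)$ is $\mu_a+t(\nu_0+\sum_{i\in a}\nu_i)$.

For $\bar z^k_j\ge0$, taking $t=0$ gives $\mu_a=0$ for all $a$. With $t=t_k$, a closed aperture gives $\nu_0=0$, and the one-bixel apertures give $\nu_i=0$ for $i\ne j$.

For $y^k_o\ge0$ with $n\ge2$, taking $t=0$ gives $\mu_a=0$ for $a\ne o$. With $t=t_k$, the closed and one-bixel apertures give $\nu_0=\dots=\nu_n=0$.

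In both cases the tight plan with $x=1$ then gives $\gamma=0$, so $f$ is a multiple of the slack. □

**Proof of Proposition 3.4.** The feasible weights for aperture $a$ with $x=0$ form the interval $[l_a,u_a]$, and $l_a<u_a$. At weight $t$, the left side of (10) and (11) equals $(|a\cap S|-1)t$. The right sides are its maximum and its minimum over that interval, respectively, so both inequalities are valid. Each is tight for all $t$ if $|a\cap S|=1$, and at exactly one endpoint otherwise. The latter case occurs because $n\ge2$, so each inequality is strict at some plan.

Let $f$, written as in (12), vanish on either face. Varying $t$ gives $\nu_0+\sum_{i\in a}\nu_i=0$ whenever $|a\cap S|=1$. The one-bixel apertures give $\nu_i=-\nu_0$ for $i\in S$. For $i\notin S$, take the smallest aperture containing $i$ and a nearest element of $S$. Comparing it with the same aperture without $i$ gives $\nu_i=0$.

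After subtracting a multiple of the slack, we may therefore assume that $\nu_0=\dots=\nu_n=0$. Every aperture occurs in a tight plan with $x=0$, so all $\mu_a=0$. Finally, a tight plan with $x=1$ gives $\gamma=0$. For (10), use aperture $o$ with weight $u_o$, whose dose is $U$. For (11), use the aperture $a$ of the hypothesis with weight $u_a$, whose dose is at least $\bar d$. □
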